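# ON ONE-SIDED APPROXIMATION BY AVERAGES OF I.I.D. RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Convergence in probability as almost sure convergence after discarding few observations

A stochastic program is approximated by averaging its integrand over an i.i.d. sample. The integrand is Borel and locally bounded below in the decision, the limit function is deterministic and lower semicontinuous, and no moment condition is imposed. We show that the averages are a lower semicontinuous approximation in probability on $\mathbb R^p$ if and only if they become such an approximation almost surely after a random set of observations is discarded, where the expected number discarded between $n$ and $2n$ tends to zero. The set can be chosen to contain almost surely $o(\log\log n)$ observations between $n$ and $2n$, and $o(\log n)$ up to $n$. Neither order can be improved. A corresponding equivalence holds at every closed convergence region.

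*Keywords:* epi-convergence, sample average approximation, weak and strong laws, trimming

*AMS Subject Classification:* 90C15, 60F15, 60B12

## 1. INTRODUCTION

A decision maker who replaces an unknown distribution by a sample can be offered two kinds of guarantee. Convergence in probability says that a surrogate problem of large fixed size is unlikely to mislead. Almost sure convergence says that the surrogate problems eventually stop misleading. One would like to know what separates the two.

Vogel and Lachout [16] studied this question for the one-sided approximations that make up epi-convergence and continuous convergence. Their tool is the passage to almost surely convergent subsequences (cf. also [14]). They showed that this tool fails for lower semicontinuous approximations at a proper convergence region. Even where it works, it gives no information on the omitted sample sizes.

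For sample averages, the almost sure theory rests on integrable minorants or on uniform integrability from below (cf. [2, 6, 8, 10]). Without such assumptions the two notions differ, already for integrands with finite expectations.

For sums of real or Banach space valued variables, the difference is known to come from large terms. This is visible in Feller's weak law [7, Section VII.7] and in the strong laws for trimmed sums [11, 12, 13], where the order $\log\log n$ also occurs. These results rank the observations by a norm. A one-sided approximation offers no such ranking. An observation that is harmful at one decision may provide the necessary compensation at another, so its removal can create a new error.

One can also replace the procedure by a majority vote over blocks. For independent samples this turns weak into strong consistency (cf. [3]), while for ergodic samples no general conversion exists [17]. It does not explain the behavior of the original averages.

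We characterize convergence in probability by keeping every sample size and omitting a few observations. Throughout, the sample is i.i.d. and the limit is deterministic and lower semicontinuous. The results are as follows.

- If the integrand is locally bounded below, lower semicontinuous approximation in probability on $\mathbb R^p$ is equivalent to almost sure approximation after discarding a set of observations whose expected size between $n$ and $2n$ tends to zero. At an arbitrary closed region, "tends to zero" becomes "can be made arbitrarily small" (Theorem 5.1). Versions for epi-convergence to the expectation and for continuous convergence follow (Corollary 5.1).
- For a fixed one-sided bound with small failure probabilities $\delta_m$, the expected number of observations that must be discarded up to $n$ has the exact order $\sum_{m\le n}\delta_m/m$ (Theorem 4.1). This is the series of Spitzer's criterion for real random walks [15].
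- Dropping $\lceil\gamma\log\log n\rceil$ smallest summands at each decision, with any $\gamma>0$, turns lower semicontinuous approximation in probability into almost sure approximation (Theorem 6.1). This requires no knowledge of the limit. No rule dropping $o(\log\log n)$ summands has this property (Example 6.1).

The main tool is a removal inequality for arbitrary function classes (Theorem 3.1). Its first ingredient, Lemma 3.1, is a variant of Feige's inequality [5], used much as in the work of Alon, Huang and Sudakov on nonnegative sums [1]. The averaging over partitions in Lemma 3.3 is Hoeffding's device [9]. Discarding scenarios is familiar from chance-constrained programming [4], where it serves a different purpose.

## 2. DESCRIPTION OF THE PROBLEM

Let $Z_1,Z_2,\dots$ be i.i.d. variables on a complete probability space, with values in a standard Borel space $S$. Let $g:\mathbb R^p\times S\to(-\infty,+\infty]$ be Borel; the value $+\infty$ encodes constraints. The surrogate objective functions are
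$$f_n(x)=\frac1n\sum_{i=1}^n g(x,Z_i).$$
We fix a deterministic lower semicontinuous function $f_0:\mathbb R^p\to\overline{\mathbb R}$ and a closed set $X\subset\mathbb R^p$. Unless stated otherwise, $f_0$ need not be an expectation.

We write $U_rC$ for the open $r$-neighborhood of $C$. Intervals of indices consist of integers. The letter $\kappa$ denotes absolute constants which may change from line to line. Events defined by the existence of a parameter are projections of Borel sets, hence measurable.

**Definition 2.1** (cf. [16]). Let $h_n$ be random functions and put $E_0=\operatorname{Epi}f_0\cap[X\times\mathbb R]$.

i) We write $h_n\xrightarrow[X]{\text{l-a.s.}}f_0$ if, with probability one, $\liminf h_n(x_n)\ge f_0(x)$ whenever $x_n\to x\in X$.

ii) We write $h_n\xrightarrow[X]{\text{l-prob}}f_0$ if, for all $\varepsilon>0$ and all compact $K\subset\mathbb R^{p+1}$, the probability that $\operatorname{clo}\operatorname{Epi}h_n$ meets
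$$K_l=\big(K\cap[\overline U_{1/l}X\times\mathbb R]\big)\setminus U_\varepsilon E_0$$
tends to zero as $n,l\to\infty$.

**Definition 2.2.** A *discarding set* is a random subset $D$ of $\mathbb N$, which may depend on the whole sample. Its *intensity* is
$$\lambda(D)=\limsup_{u\to\infty}E\,|D\cap(u,2u]|.$$
By $f_n^D(x)$ we denote the average of $g(x,Z_i)$ over $i\in[1,n]\setminus D$, and $0$ if this set is empty.

Call $(C,c)$ a *test pair* if $C\subset X$ is nonempty and compact and $c$ is a real number with $c<\min_Cf_0$.

**Lemma 2.1.**

i) $f_n\xrightarrow[X]{\text{l-prob}}f_0$ if and only if every test pair satisfies
$$\lim_{r\downarrow0}\limsup_{n\to\infty}P\Big\{\inf_{U_rC}f_n<c\Big\}=0.\tag{2.1}$$

ii) If $h_n\xrightarrow[X]{\text{l-a.s.}}f_0$ and $(C,c)$ is a test pair, then almost surely there are $r>0$ and $N$ with $h_n\ge c$ on $U_rC$ for all $n\ge N$.

iii) There are countably many test pairs $(C_k,c_k)$ with the following property. If $r_k>0$ and $\liminf_n\inf_{U_{r_k}C_k}h_n\ge c_k$ almost surely for all $k$, then $h_n\xrightarrow[X]{\text{l-a.s.}}f_0$.

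*Proof.* i) For a test pair, the compact set $C\times\{c\}$ has distance at least some $2\varepsilon>0$ from the closed set $E_0$. Take $K=\overline U_\varepsilon C\times\{c\}$. For $r\le\min\{\varepsilon,1/l\}$, the event in (2.1) implies that $\operatorname{Epi}f_n$ meets $K_l$. This proves necessity.

Conversely, the compact sets $K_l$ decrease to a set of points $(x,t)$ with $x\in X$ and $t<f_0(x)$. By compactness and lower semicontinuity, this set is covered by finitely many sets $C_i\times(-\infty,c_i)$ arising from test pairs. For every $r>0$, the open set $\bigcup_iU_rC_i\times(-\infty,c_i)$ contains $K_l$ for large $l$. If $\operatorname{clo}\operatorname{Epi}f_n$ meets it, then $\inf_{U_rC_i}f_n<c_i$ for some $i$. Now use (2.1).

ii) Otherwise there are $n_k\uparrow\infty$ and $x_k\in U_{1/k}C$ with $h_{n_k}(x_k)<c$. A cluster point of $(x_k)$ contradicts Definition 2.1.

iii) Take all test pairs in which $c$ is rational and $C$ is the intersection of $X$ with a closed ball of rational center and radius. □

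## 3. REMOVAL OF SUMMANDS

**Definition 3.1.** A *class* is a family $F=\{h(v,\cdot):v\in V\}$, where $V$ is standard Borel and $h:V\times S\to(-\infty,+\infty]$ is Borel. A finite set $I\subset\mathbb N$ is *good* for $F$ if
$$\sum_{i\in I}f(Z_i)\ge0\qquad\text{for all }f\in F,$$
and *bad* otherwise. An index $i\in I$ is a *culprit* of $I$ if some $f\in F$ has a negative sum over $I$ and satisfies $f(Z_i)=\min_{l\in I}f(Z_l)$. We put
$$\delta_m=\delta_m(F)=P\{[1,m]\text{ is bad}\}.$$

Every bad set has a culprit, and a disjoint union of good sets is good. For $F=\{g(x,\cdot)-c:x\in V\}$ we have $\delta_m=P\{\inf_Vf_m<c\}$.

The first lemma shows that a culprit is likely to spoil a random subsample containing it, however sparse the subsample is.

**Lemma 3.1.** Let $y_1,\dots,y_r$ be real numbers with negative sum, and let $y_1$ be the smallest. Let $L\ge2$ be an integer, and let $\xi_i$ be independent Bernoulli variables with mean $1/L$. Then
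$$P\Big\{y_1+\sum_{i\ge2}\xi_iy_i<0\Big\}\ge\frac1{64}.$$

*Proof.* Put $b=-y_1>0$. If at least $L$ of the numbers exceed $b$, let $H$ index $L$ largest ones and let $B$ be their minimum. Otherwise put $H=\{i:y_i>b\}$ and $B=b$. Let $R=\{2,\dots,r\}\setminus H$, so that $|y_i|\le B$ on $R$. Set
$$\mu=\frac1L\sum_{i\in R}y_i,\qquad W=\sum_{i\in R}\Big(\xi_i-\frac1L\Big)y_i.$$
In the first case $\mu<b/2-B$, and in the second $\mu<b/2$. In both cases $W\le B/2$ implies $\mu+W<b$.

Let $\sigma^2=EW^2$. If $\sigma\le B$, Cantelli's inequality gives $P\{W\le B/2\}\ge1/5$. If $\sigma>B$, then $EW^4\le3\sigma^4+B^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $E|W|\ge\sigma/2$, so $EW^-\ge\sigma/4$. By the Cauchy–Schwarz inequality, $P\{W<0\}\ge1/16$.

Independently of $W$, all $\xi_i$ with $i\in H$ vanish with probability at least $(1-1/L)^L\ge1/4$. □

**Lemma 3.2.** For $a\ge6$, let $q(a)$ be the probability that $[1,n]$ is bad for some $n\in[a,16a]$. Then
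$$q(a)\le192\sum_{a/3\le m\le16a}\frac{\delta_m}m\le960\max_{a/3\le m\le16a}\delta_m.$$

*Proof.* Let $E_m$ be the event that $[1,m]$ is bad. Let $G_n$ be the event that $n$ is the largest integer in $[a,16a]$ for which $E_n$ occurs. The event $G_n$ is invariant under permutations of $Z_1,\dots,Z_n$. On it, $[1,m]$ or $(m,n]$ is bad for every $m<n$. Hence
$$P(G_n)\le P(G_n\cap E_m)+P(G_n\cap E_{n-m}).$$
Sum over the integers $m\in[n/3,2n/3]$, of which there are at least $a/6$, and then over $n$. The $G_n$ are disjoint, so $q(a)\le(12/a)\sum_{a/3\le m\le16a}\delta_m$. Both bounds follow. □

**Definition 3.2.** Let $j\ge40$, put $\theta_j=2^{\lfloor j/2\rfloor}$, and let $t\in[1,\theta_j]$ be an integer. Let $s\in\{0,2^{j-1}\}$. Color the indices in $(s,2^{j+1}]$ with $L=10t$ colors, uniformly, independently, and independently of the sample.

A color is *spoiled* if its indices in $(s,n]$ form a bad set for some $n\in[2^j,2^{j+1}]$. By $A_{j,t}$ we denote the event that the conditional probability, given the sample, of color 1 being spoiled is at least $1/1280$.

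**Lemma 3.3.** With $q=q(2^j/(40t))$ and $\kappa_1=2560e$,
$$P(A_{j,t})\le\min\{\kappa_1q,\ (\kappa_1q)^{t/256}\}.$$

*Proof.* Put $a=2^j/(40t)$ and $\beta=1/2560$. Call a color *regular* if it has at least $a$ indices in $(s,2^j]$ and at most $16a$ indices altogether. The means of these two counts are at least $2a$ and at most $8a$, respectively. By Chebyshev's inequality, a color is irregular with probability at most $3/a\le\beta$.

Let $R$ be the number of colors that are regular and spoiled. On $A_{j,t}$ we have $E[R\mid\text{sample}]\ge\beta L$. Given the coloring, $R$ is a sum of $L$ independent indicators with means at most $q$. Markov's inequality gives $P(A_{j,t})\le q/\beta$.

For $u\ge0$, the conditional Jensen inequality gives
$$P(A_{j,t})\le e^{-u\beta L}Ee^{uR}\le\exp\{L(qe^u-u\beta)\}.$$
If $0<q<\beta$, choose $e^u=\beta/q$ and note that $\beta L=t/256$. The remaining cases are trivial. □

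**Lemma 3.4.** Fix a realization of the sample. Suppose that at most $5t$ indices are removed from $(s,2^{j+1}]$, one after another. Suppose that $t$ of them are, at the moment of removal, culprits of the set of remaining indices in $(s,n]$, each for some $n\in[2^j,2^{j+1}]$. Then $A_{j,t}$ occurs.

*Proof.* Let $i$ be one of these $t$ indices. Consider the event that $i$ is the first removed index of color 1. Its probability is at least
$$L^{-1}(1-1/L)^{5t}\ge\frac1{2L}.$$
Given this event, the indices of color 1 in the corresponding interval $(s,n]$ consist of $i$ and an independent $1/L$-thinning of the other indices remaining at that moment. By Lemma 3.1, they form a bad set with probability at least $1/64$.

The $t$ events are disjoint. Therefore color 1 is spoiled with probability at least $t/(128L)=1/1280$. □

Put $\kappa_0=960\kappa_1$.

**Theorem 3.1.** Let $F$ be any class, $j\ge40$ and $t\in[1,\theta_j]$ an integer. Suppose that $\delta_m\le\delta$ for $2^j/(120t)\le m\le2^j/t$. Then, with probability at least
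$$1-(\kappa_0\delta)^{t/256},$$
each of the sets $[1,n]$, $2^j\le n\le2^{j+1}$, becomes good after removal of fewer than $t$ indices.

*Proof.* For each $n$ separately, remove culprits until the remaining set is good. If this takes $t$ steps or more for some $n$, Lemma 3.4 with $s=0$ shows that $A_{j,t}$ occurs. Apply Lemmas 3.2 and 3.3. □

## 4. PERMANENT DISCARDING OF OBSERVATIONS

In Theorem 3.1 the removed indices depend on $n$. We now construct one set that serves all sample sizes. The difficulty is that a removal made for one sample size may spoil another. Put $\delta_*=2^{-512}/\kappa_0$.

**Proposition 4.1.** Let $F_j$, $j\in\mathbb N$, be classes, and put
$$\bar\delta_j=\sup\{\delta_m(F_j):m\ge2^{j/2}/120\},\qquad\bar\delta=\limsup_j\bar\delta_j.$$
If $\bar\delta<\delta_*$, there are an integrable random integer $J$ and a discarding set $D\supset[1,2^{J-1}]$ with the following properties.

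a) The set $(2^{j-1},n]\setminus D$ is good for $F_j$ whenever $j\ge J$ and $2^j\le n\le2^{j+1}$.

b) $\lambda(D)\le\kappa\bar\delta$, and $|D\cap[1,n]|=O(\sqrt n)$ almost surely.

c) If $\bar\delta=0$, then almost surely
$$|D\cap(n,2n]|=o(\log\log n),\qquad|D\cap[1,n]|=o(\log n).\tag{4.1}$$

d) If all $F_j$ equal one class $F$, then $E|D\cap[1,n]|\le\kappa\sum_{m\le n}\delta_m(F)/m+O(1)$.

*Proof.* **Budgets.** Choose $j_1\ge40$ with $\bar\delta_j\le\delta_*$ for $j\ge j_1$. For these $j$, use Definition 3.2 with $F=F_j$ and $s=2^{j-1}$. Let $q_{j,t}$ be the number $q$ of Lemma 3.3. Then $\kappa_1q_{j,t}\le\kappa_0\bar\delta_j\le2^{-512}$. The first bound of that lemma for $t<512$, and the second for $t\ge512$, give
$$P(A_{j,t})\le\kappa\,q_{j,t}2^{-t}.\tag{4.2}$$

Let $M_j$ be the largest $t\in\{1,2,4,\dots,\theta_j\}$ for which $A_{j,t}$ occurs, and $0$ if there is none. By (4.2),
$$EM_j\le\kappa\sum_{t\le\theta_j}t2^{-t}q_{j,t}\le\kappa\bar\delta_j,\qquad\sup_jEM_j^2<\infty.\tag{4.3}$$
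Let $J\ge j_1$ be the least integer with $M_j<\theta_j$ for all $j\ge J$. Then $P\{J>j\}\le\kappa\sum_{l\ge j}2^{-\theta_l}$ for $j\ge j_1$. In particular, $\sum_j2^jP\{J>j\}<\infty$.

For $j\ge J$ define
$$t_j=\max\Big\{1,\ \sup_{l\ge J}2^{1-|l-j|}M_l\Big\}.$$
Since $2M_l\le\theta_l\le2^{|l-j|}\theta_j$, the number $t_j$ is a power of two with $M_j<t_j\le\theta_j$. Hence $A_{j,t_j}$ does not occur. Moreover, neighboring budgets differ by a factor of at most two.

**Construction.** First discard $[1,2^{J-1}]$. For $j\ge J$ and $2^j\le n\le2^{j+1}$, say that test $(j,n)$ fails if the remaining indices in $(2^{j-1},n]$ form a bad set for $F_j$. As long as some test fails, take the lexicographically first one, discard its smallest culprit, and charge this removal to $j$. Let $D$ be the set of all indices ever discarded. Each step is measurable.

We claim that no $j$ is charged $t_j$ times. Otherwise consider the first moment at which this happens. The window $(2^{j-1},2^{j+1}]$ meets only the windows belonging to $j-1$ and $j+1$. Thus at most $t_j+2t_j+2t_j$ indices have been removed from it. By Lemma 3.4, $A_{j,t_j}$ occurs, a contradiction.

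A test failing for the final set $D$ would fail at all sufficiently late steps. The procedure would then charge finitely many values of $j$ infinitely often. This is impossible, and a) follows.

**Size of $D$.** The charge of $j$ is at most $t_j-1\le\sum_l2^{1-|l-j|}M_l$. The block $B_j=(2^{j-1},2^j]$ lies in two windows. Hence
$$|D\cap B_j|\le2^j\mathbf 1_{\{J>j\}}+6\sum_{l\ge j_1}2^{-|l-j|}M_l.\tag{4.4}$$
Every interval $(u,2u]$ with $u\ge1$ is covered by two blocks. Thus (4.3) and (4.4) give the bound on $\lambda(D)$. The bound $t_j\le\theta_j$ gives the rest of b).

Suppose that $\bar\delta=0$. For every $\gamma>0$, Lemma 3.3 yields
$$P\{M_j\ge\gamma\log j\}\le2(\kappa_0\bar\delta_j)^{\gamma\log j/256},$$
which is summable. Hence $M_j=o(\log j)$ almost surely. The variables $M_j$ with even indices are independent, and so are those with odd indices. By (4.3) and Kolmogorov's strong law, $\sum_{j\le k}M_j=o(k)$ almost surely. Inserting these estimates in (4.4) proves c).

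Finally, let $F_j=F$ and $2^{k-1}<n\le2^k$. Summing (4.4) gives
$$E|D\cap[1,n]|\le18\sum_{l\le k}EM_l+O(1).$$
Bound $q_{l,t}$ in (4.3) by the sum in Lemma 3.2. For fixed $t$, each $m$ occurs for at most six values of $l$, and only values $m\le n$ occur. This proves d). □

For the converse we must exclude that the many observations discarded at earlier times, possibly chosen with knowledge of the future, repair a later error.

**Proposition 4.2.** Let $F$ be a class and $D$ any discarding set. Let $\pi_N$ be the probability that $[1,m]\setminus D$ is bad for some $m\ge N$. Then, for all $n$ and $N$,
$$\delta_n\le13\Big[\pi_N+P\{\operatorname{Bin}(n,\tfrac12)<N\}+32\sum_{d\le n}P\{d\in D\}\sqrt{d/n}\Big].\tag{4.5}$$
Consequently,
$$\limsup_n\delta_n\le13\pi_N+1664\lambda(D).\tag{4.6}$$

*Proof.* Enlarge the probability space by the order statistics $T_1<\dots<T_n$ of $n$ uniform variables on $[0,1]$, independent of the sample and of $D$. If the pairs $(Z_i,T_i)$ are listed in an independent uniformly random order, they form an i.i.d. sample with independent components. Condition on the first components in that listing, and suppose that they form a bad sample.

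Choose $f\in F$ whose values $y_i$ on the sample have a negative sum, and put $\sigma^2=\sum y_i^2>0$. The marks attached to the $y_i$ are conditionally independent and uniform. Hence
$$\sum_{T_i\le1/2}y_i=\frac12\sum y_i+\frac12\sum\epsilon_iy_i$$
with independent symmetric signs $\epsilon_i$. By the Paley–Zygmund inequality, $\sum\epsilon_iy_i\le-\sigma/2$ with probability at least $3/32$. The probability that $|y_i|>8\sigma\sqrt{T_i}$ for some $i$ is at most $\sum y_i^2/(64\sigma^2)=1/64$.

By Fubini's theorem, with probability at least $5\delta_n/64$ there is therefore an $f\in F$ such that the values $y_i=f(Z_i)$, $i\le n$, are finite and
$$\sum_{i\le m}y_i<-\frac\sigma4,\qquad|y_i|\le8\sigma\sqrt{T_i}\quad(i\le n).$$
Here $m=|\{i:T_i\le1/2\}|$, which has the law $\operatorname{Bin}(n,\frac12)$.

If, in addition, $[1,m]\setminus D$ is good, these inequalities force
$$\sum_{d\in D,\ d\le n}\sqrt{T_d}>\frac1{32}.$$
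Since $T_d$ is independent of $D$ and $E\sqrt{T_d}\le\sqrt{d/n}$, Markov's inequality proves (4.5).

For (4.6), split the sum in (4.5) over the intervals $(2^{-i-1}n,2^{-i}n]$. Its upper limit is at most $\lambda(D)\sum_{i\ge0}2^{-i/2}\le4\lambda(D)$. □

Say that $D$ *repairs* $F$ if $[1,n]\setminus D$ is good for all $n\ge N$, where $N$ is a random positive integer with $E\log N<\infty$.

**Theorem 4.1.** Let $F$ be a class with $\limsup\delta_m<\delta_*$. Some discarding set repairing $F$ satisfies
$$E|D\cap[1,n]|\le\kappa\sum_{m\le n}\frac{\delta_m}m+O(1).$$
Every discarding set repairing $F$ satisfies
$$E|D\cap[1,n]|\ge\frac1{1248}\sum_{m\le n}\frac{\delta_m}m-O(1).$$

*Proof.* Apply Proposition 4.1 with $F_j=F$. For $n\ge2^J$, the set $[1,n]\setminus D$ is a disjoint union of sets that are good by a). This gives the first assertion with $N=2^J$.

For the second, apply (4.5) at sample size $m$ with threshold $\lceil m/4\rceil$. Divide by $m$ and sum over $m\le n$. The first two terms contribute $O(1)$, because $\sum_mP\{N>m/4\}/m<\infty$ and $P\{\operatorname{Bin}(m,\frac12)<m/4\}\le e^{-m/8}$. For the third term use $\sqrt d\sum_{m\ge d}m^{-3/2}\le3$. □

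## 5. RELATIONS BETWEEN THE CONVERGENCE NOTIONS

We can now prove the main result. Its assumption on $g$ holds whenever the functions $g(\cdot,z)$ are lower semicontinuous. No integrability of the lower bounds is required.

**Theorem 5.1.** Let each $g(\cdot,z)$ be bounded below on bounded sets.

i) For every closed set $X$, the relation $f_n\xrightarrow[X]{\text{l-prob}}f_0$ holds if and only if for every $\eta>0$ there is a discarding set $D$ with
$$\lambda(D)\le\eta\qquad\text{and}\qquad f_n^D\xrightarrow[X]{\text{l-a.s.}}f_0.$$

ii) For $X=\mathbb R^p$, the relation $f_n\xrightarrow[X]{\text{l-prob}}f_0$ holds if and only if there is a discarding set $D$ with
$$\lambda(D)=0\qquad\text{and}\qquad f_n^D\xrightarrow[X]{\text{l-a.s.}}f_0.$$
In that case $D$ can be chosen to satisfy (4.1) almost surely.

*Proof.* **Sufficiency.** Fix a test pair $(C,c)$ and $\eta>0$, and take a corresponding set $D$. By Lemma 2.1 ii), there are deterministic $r$ and $N$ such that, with probability at least $1-\eta$, we have $f_n^D\ge c$ on $U_rC$ for all $n\ge N$. Apply (4.6) to the class $\{g(x,\cdot)-c:x\in U_rC\}$. We obtain
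$$\limsup_nP\Big\{\inf_{U_rC}f_n<c\Big\}\le1677\,\eta.$$
Thus (2.1) holds. This covers both i) and ii).

**Necessity.** Take the pairs $(C_k,c_k)$ of Lemma 2.1 iii). For radii $r_k>0$ put
$$F^{(k)}=\{g(x,\cdot)-c_k:x\in U_{r_k}C_k\},\qquad\eta_k=\limsup_m\delta_m(F^{(k)}).$$
By (2.1), the radii can be chosen to make $\sum_k\eta_k$ as small as we please.

If $X=\mathbb R^p$, choose $r_k$ so small that $(\overline U_{r_k}C_k,c_k)$ is still a test pair. Applying (2.1) to this larger pair gives $\eta_k=0$.

Choose integers $j(1)<j(2)<\dots$ such that
$$\delta_m\big(F^{(1)}\cup\dots\cup F^{(k)}\big)\le\sum_i\eta_i+\frac1k\qquad\text{for }m\ge2^{j(k)/2}/120.$$
Let $F_j$ be the union of the classes $F^{(k)}$ with $j(k)\le j$. Then $\bar\delta\le\sum_k\eta_k$. Proposition 4.1 provides a set $D$ with all the asserted size properties.

Fix $k$ and put $l=\max\{J,j(k)\}$. For $n\ge2^l$, the set $(2^{l-1},n]\setminus D$ is a disjoint union of sets good for $F^{(k)}$. The finitely many earlier observations contribute a sum that is bounded below on $U_{r_k}C_k$. Since $|[1,n]\setminus D|\to\infty$, we get
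$$\liminf_n\inf_{U_{r_k}C_k}f_n^D\ge c_k\quad\text{almost surely.}$$
Lemma 2.1 iii) completes the proof. □

Recall from [16] that epi-convergence consists of lower semicontinuous approximation and epi-upper approximation. The latter holds almost surely if, with probability one, every $x$ is the limit of points $x_n$ with $\limsup h_n(x_n)\le f_0(x)$. It then also holds in probability. Continuous convergence consists of lower semicontinuous approximation for both $h_n$ and $-h_n$.

For epi-convergence we use the condition
$$Eg^-(x,Z_1)<\infty\quad\text{and}\quad f_0(x)=Eg(x,Z_1)\qquad\text{for every }x.\tag{5.1}$$

**Corollary 5.1.** Let $X=\mathbb R^p$.

i) Assume (5.1) and the hypothesis of Theorem 5.1. Then $f_n$ epi-converges to $f_0$ in probability if and only if $f_n^D$ epi-converges to $f_0$ almost surely for some $D$ with $\lambda(D)=0$.

ii) Let $g$ be real-valued, each $g(\cdot,z)$ bounded on bounded sets, and $f_0$ real-valued and continuous. Then the same equivalence holds for continuous convergence.

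*Proof.* i) Choose a countable set $Q$ on which $f_0$ is finite, such that its graph over $Q$ is dense in its graph over $\{f_0<\infty\}$. For $x\in Q$ and any index sets $I_n\subset[1,n]$ of size $o(n)$,
$$\sum_{i\in I_n}|g(x,Z_i)|\le b|I_n|+\sum_{i\le n}|g(x,Z_i)|\mathbf 1_{\{|g(x,Z_i)|>b\}}.$$
Apply the strong law and let $b\to\infty$. Almost surely, omitting any $o(n)$ summands does not change the limit $f_0(x)$ at any $x\in Q$. A diagonal argument gives almost sure epi-upper approximation, both for $f_n$ and for $f_n^D$ with the set $D$ constructed above. The assertion now follows from Theorem 5.1.

ii) For necessity, include the classes belonging to $(-g,-f_0)$ among the $F^{(k)}$. For sufficiency, apply Theorem 5.1 to $g$ and to $-g$. □

## 6. TRIMMED SURROGATE PROBLEMS

The set $D$ depends on $f_0$ and on future observations. The following surrogate problem needs neither. For integers $0\le k_n<n$, let $\hat f_n(x)$ be the average of the $n-k_n$ largest of the numbers $g(x,Z_1),\dots,g(x,Z_n)$.

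**Theorem 6.1.** Suppose that $k_n\ge\gamma\log\log n$ for some $\gamma>0$ and all large $n$.

i) For every closed $X$, the relation $f_n\xrightarrow[X]{\text{l-prob}}f_0$ implies $\hat f_n\xrightarrow[X]{\text{l-a.s.}}f_0$.

ii) Assume also (5.1) and $k_n=o(n)$. If $f_n$ epi-converges to $f_0$ in probability on $\mathbb R^p$, then $\hat f_n$ does so almost surely. If $\inf f_n\to\inf f_0$ in probability, then $\inf\hat f_n\to\inf f_0$ almost surely.

*Proof.* i) Choose $\delta>0$ with $(\kappa_0\delta)^{\gamma/512}\le e^{-2}$. For a test pair $(C,c)$, use (2.1) to choose $r$ such that $F=\{g(x,\cdot)-c:x\in U_rC\}$ satisfies $\delta_m\le\delta$ for large $m$.

Apply Theorem 3.1 with $t=\lceil\frac\gamma2\log j\rceil$. For large $j$, the exceptional probability is at most $j^{-2}$. By the Borel–Cantelli lemma, almost surely every sufficiently long sample becomes good after removal of at most $k_n$ observations. The average over the remaining observations is at most $\hat f_n(x)$ at every $x$. Hence $\hat f_n\ge c$ on $U_rC$ eventually, and Lemma 2.1 iii) applies.

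ii) The proof of Corollary 5.1 shows that $\hat f_n\to f_0$ on $Q$ almost surely. This gives epi-upper approximation and $\limsup\inf\hat f_n\le\inf f_0$. Together with i), the first assertion follows. For the second, apply the argument of i) to $\{g(x,\cdot)-c:x\in\mathbb R^p\}$ for each rational $c<\inf f_0$. □

We close by showing that the orders in (4.1) and in Theorem 6.1 cannot be improved.

**Example 6.1.** Let positive sequences $a_n=o(\log\log n)$ and $b_n=o(\log n)$ be given. We construct a lower semicontinuous integrand satisfying (5.1), with $f_n\to f_0$ uniformly in probability, that has the following properties.

- Every $D$ with $f_n^D\xrightarrow[\{0\}]{\text{l-a.s.}}f_0$ satisfies, almost surely, $|D\cap(n/2,n]|>a_n$ infinitely often and $|D\cap[1,n]|/b_n\to\infty$.
- If $k_n\le a_n$, then $\hat f_n$ is not an almost sure lower semicontinuous approximation at $0$.

Choose nondecreasing powers of two $t_k=o(\log k)$ with $t_k\ge\max_{n\le8^k}a_n$. Then $k^{-1/(2t_k)}\to0$. Choose $\eta_k\in(0,1]$ tending to zero so slowly that $\eta_k\ge8k^{-1/(2t_k)}$ for large $k$, that $\sum_k\eta_k=\infty$, and that
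$$\sum_{l\le k}\eta_l\Big/\max_{n\le4^{k+1}}b_n\to\infty.$$
Let $P\{Z_1=k\}=\eta_k4^{-k}$ for $k\ge1$, with the remaining mass at $0$. For $x\in\mathbb R$ put $g(x,k)=-4^k$ if $k\ge1$ and $x=1/k$, and $g(x,k)=0$ otherwise. Then $f_0(1/k)=-\eta_k$, and $f_0$ vanishes elsewhere. In particular, $f_0$ is lower semicontinuous.

The variances of $f_n(1/k)$ with $4^k\le n$ have sum at most $n^{-1}\sum_{4^k\le n}\eta_k4^k\to0$. A value $k$ with $4^k>n$ occurs among the first $n$ observations with probability at most $n\sum_{4^k>n}\eta_k4^{-k}\to0$. Since $\eta_k\to0$, this proves uniform convergence in probability.

Put $n_k=t_k4^k$, so that $n_k\le8^k$ for large $k$. Split $(n_k/2,n_k]$ into $2t_k$ intervals of length $4^{k-1}$. Each contains the value $k$ with probability at least $\eta_k/8$. All of them do so with probability at least $(\eta_k/8)^{2t_k}\ge1/k$ for large $k$. These events are independent for different $k$, so infinitely many occur almost surely.

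On such an event, omitting at most $t_k$ of these observations leaves an average of at most $-1$ at the point $1/k$. Since $1/k\to0$ and $f_0(0)=0$, this proves the assertions involving $a_n$.

Finally, the events that the value $k$ occurs in $(4^{k-1},4^k]$ are independent and have probabilities at least $\eta_k/8$. If such an observation is kept, then $f^D_{4^k}(1/k)\le-1$. Hence $D$ meets $(4^{k-1},4^k]$ for all but finitely many of the events that occur. The strong law for independent events gives $|D\cap[1,n]|/b_n\to\infty$. □
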